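\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{} \emph{(#1)}}

\title{\LARGE \bf A Short Proof of the Stability Theorem\\
for Oscillator Ising Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oscillator Ising machine (OIM) represents every spin configuration of an
Ising model by an equilibrium of a gradient flow. Allibhoy, Montanari,
Pasqualetti, and Motter proved that, without frustration, the optimal
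configurations are asymptotically stable under any positive regularization,
while all other configurations are unstable under weak regularization. Their
argument passes through signed graphs, structural balance, and a theorem on
indefinite Laplacians. Here, we prove the result directly from the energy
function, without computing its Hessian matrix. Stability follows from the
bound $|\cos|\leq 1$, and instability from the subtraction formula for the
cosine. The instability argument also covers frustrated networks and gives an
explicit bound: the energy of a stable configuration exceeds the minimum by at
most the sum of the regularization parameters. This bound is sharp in every
frustration-free network.
\end{abstract}

\section{Introduction}

Many hard combinatorial problems can be written as the search for a ground
state of an Ising model~\cite{Lucas}. An \emph{oscillator Ising machine}
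(OIM)~\cite{WR} carries out this search by replacing each spin with a phase and
letting the phases descend an energy landscape. A regularization term draws
each phase toward $0$ or $\pi$, where it can be read as a spin. Since all spin
configurations are equilibria, the usefulness of the machine depends on which
of them are stable.

For frustration-free networks, Allibhoy, Montanari, Pasqualetti, and
Motter~\cite[Theorem~1]{AMPM} showed that stability separates the optimal
configurations from the rest, provided that the regularization parameters are
positive and small. The parameters may differ from node to node. The purpose of
this paper is to give a simpler proof of that theorem.

\subsubsection*{Related Work}
The stability of a spin configuration is usually studied by writing down the
Hessian of the energy and examining its spectrum~\cite{CBSL}. The proof
in~\cite{AMPM} identifies this matrix with a signed Laplacian plus a diagonal
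term. It then invokes a result of Zelazo and B\"urger~\cite{ZB}, by which a
Laplacian is indefinite when its negative edges form a cut. Recent
surveys~\cite{MBKM,AP} keep the signed graph viewpoint, and~\cite{AP} treats
frustrated networks statistically because structural balance fails for them.
Cheng and Lin~\cite{CL} relate the extreme eigenvalue to the Ising energy
through trace inequalities.

The closest antecedent of our argument is due to Burer, Monteiro, and
Zhang~\cite{BMZ}. Their rank-two relaxation of the maximum cut problem is the
OIM energy without regularization. They compute its Hessian, characterize
maximum cuts by the nonnegativity of this quadratic form on $\{0,1\}^N$, and
deduce that no other cut is a local minimum. The idea that a better
configuration supplies a descent direction is therefore theirs, and our
direction agrees with theirs up to scaling and a common rotation of all phases.
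Erementchouk, Shukla, and Mazumder~\cite{ESM} apply this result to OIMs and
note that homogeneous regularization shifts the spectrum. Together with
continuity of eigenvalues, the argument of~\cite{BMZ} already yields a
qualitative form of the instability statement, with or without frustration.

\subsubsection*{Statement of Contributions}
We replace the matrix analysis in both approaches by two observations about the
energy itself. First, along a suitable line through a spin configuration, the
energy, including the heterogeneous regularization, is exactly a constant plus
a multiple of $\sin^2 t$. Second, without frustration, the regularization term
bounds from below the growth of the energy around any optimal configuration.
These facts prove \cite[Theorem~1]{AMPM} in full, with an explicit threshold.
The only external result used is the linearization test, on which the original
proof also relies. The entire proof is in Section~\ref{sec:main}. The later
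sections are not needed for it. They recover the other theorem of~\cite{AMPM}
from the same identity and show that the threshold is sharp.

\section{Preliminaries}

\subsection{Notation}
Indices run from $1$ to $N$, and $\sum_{i,j}$ is a sum over ordered pairs. We
write $\real^N_{>0}$ for the entrywise positive vectors and
$\mathbb{T}^N=(\real/2\pi\mathbb{Z})^N$ for the torus. For symmetric matrices,
$P\succeq Q$ (resp.\ $P\succ Q$) means that $P-Q$ is positive semidefinite
(resp.\ definite), and $\lambda_{\min}(P)$ is the least eigenvalue of $P$.

\subsection{The Ising Model}
A network is given by a symmetric matrix $J\in\real^{N\times N}$ with zero
diagonal. The weights are arbitrary, and the network need not be connected. The
\emph{Ising Hamiltonian} of a \emph{spin configuration} $\sigma\in\{-1,1\}^N$
is
\begin{equation}
  \Hc(\sigma)=-\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j .
\end{equation}
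Let $\Hc_{\min}$ be its least value. We call $\sigma$ a \emph{global minimizer}
if $\Hc(\sigma)=\Hc_{\min}$, and \emph{suboptimal} otherwise. The \emph{energy
gap} $\Delta>0$ is the least value of $\Hc(\sigma)-\Hc_{\min}$ over the
finitely many suboptimal configurations. If there are none, we set $\Delta=1$.
The network is \emph{frustration-free} if some configuration $\sigma$ satisfies
$J_{ij}\sigma_i\sigma_j=|J_{ij}|$ for all $i,j$.

\section{Problem Formulation}

The OIM with \emph{regularization parameters} $\mu_i\geq0$ is the system on
$\mathbb{T}^N$ given by
\begin{equation}
  \label{eq:oim}
  \dot\theta_i=\sum_j J_{ij}\sin(\theta_j-\theta_i)-\mu_i\sin(2\theta_i).
\end{equation}
Equivalently, $\dot\theta=-\nabla E(\theta)$, where
\begin{equation}
  \label{eq:energy}
  E(\theta)=-\frac12\sum_{i,j}J_{ij}\cos(\theta_i-\theta_j)
            +\sum_i\mu_i\sin^2\theta_i .
\end{equation}
We denote the \emph{total regularization} by $m=\sum_i\mu_i$.

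A configuration $\sigma$ is represented by the point
$\theta^*(\sigma)\in\{0,\pi\}^N$ with $\cos\theta_i^*(\sigma)=\sigma_i$. This
point is an equilibrium of~\eqref{eq:oim}, and
$E(\theta^*(\sigma))=\Hc(\sigma)$. By the stability of $\sigma$ we mean that of
$\theta^*(\sigma)$. The Jacobian of~\eqref{eq:oim} there is $-H(\sigma,\mu)$,
where $H(\sigma,\mu)=\nabla^2E(\theta^*(\sigma))$ is symmetric. The
linearization test~\cite[Theorem~4.7]{Khalil} thus reads as follows:
\emph{$\sigma$ is asymptotically stable if $H(\sigma,\mu)\succ0$, and unstable
if $x^\top H(\sigma,\mu)x<0$ for some $x\in\real^N$.}

The smallest network already shows how to find such an $x$.

\begin{example}
\label{ex:two}
Let $N=2$ and $J_{12}=1$, so that $\sigma=(1,-1)$ has energy $1$ and
$\Hc_{\min}=-1$. Turn the two phases at equal speeds in opposite directions.
Then
\[
  E(t,\pi-t)=\cos 2t+m\sin^2t=1+(m-2)\sin^2t .
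\]
At $t=\pi/2$ the phases are aligned, so the coupling energy has dropped by $2$,
while the regularization term has risen by $m$. The same comparison fixes the
sign of the second derivative at $t=0$. Hence $\sigma$ is unstable if $m<2$.
\hfill$\triangle$
\end{example}

This suggests working with values of the energy in general.

\begin{problem}
For a frustration-free network, deduce the two assertions
of~\cite[Theorem~1]{AMPM} directly from~\eqref{eq:energy}:
\begin{enumerate}
  \item Every global minimizer is asymptotically stable, whatever the choice of
  $\mu\in\real^N_{>0}$.
  \item For some $\mu^*>0$, all suboptimal configurations are unstable as soon
  as $0<\mu_i<\mu^*$ at every node.
\end{enumerate}
\end{problem}

\section{Stability From the Energy Function}
\label{sec:main}

In this section, we extend Example~\ref{ex:two} to any pair of configurations
$\sigma$ and $\tau$. Starting at $\theta^*(\sigma)$, we turn a phase
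counterclockwise if $\sigma$ and $\tau$ agree at its node, and clockwise if they
disagree. After a quarter turn, the phases display $\tau$ along the vertical
axis.

\begin{lemma}\longthmtitle{Energy along a rotation}
\label{lem:rotation}
Let $\sigma,\tau\in\{-1,1\}^N$ and $x_i=\sigma_i\tau_i$. For all $t\in\real$,
\begin{equation}
  \label{eq:rotation}
  E(\theta^*(\sigma)+tx)=\Hc(\sigma)\cos^2t+\big(\Hc(\tau)+m\big)\sin^2t .
\end{equation}
Consequently,
\begin{equation}
  \label{eq:curvature}
  x^\top H(\sigma,\mu)\,x=2\big(\Hc(\tau)-\Hc(\sigma)+m\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $x_i=\pm1$, the point $\theta=\theta^*(\sigma)+tx$ has
$\cos\theta_i=\sigma_i\cos t$ and $\sin\theta_i=\tau_i\sin t$. Thus
$\sin^2\theta_i=\sin^2t$ and
\[
  \cos(\theta_i-\theta_j)=\sigma_i\sigma_j\cos^2t+\tau_i\tau_j\sin^2t .
\]
Substitution in~\eqref{eq:energy} gives~\eqref{eq:rotation}, and
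differentiating twice at $t=0$ gives~\eqref{eq:curvature}.
\end{proof}

\begin{theorem}\longthmtitle{Stability of spin configurations}
\label{thm:main}
\begin{enumerate}
  \item In a frustration-free network with $\mu\in\real^N_{>0}$, every global
  minimizer $\sigma^*$ is asymptotically stable.
  \item In any network, $\sigma$ is unstable whenever
  $m<\Hc(\sigma)-\Hc_{\min}$. In particular, all suboptimal configurations are
  unstable if $\mu_i<\mu^*:=\Delta/N$ for every~$i$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $W=\frac12\sum_{i,j}|J_{ij}|$. By hypothesis some configuration
has energy $-W$, so $\Hc(\sigma^*)\leq-W$. As $|\cos|\leq1$, the first term
of~\eqref{eq:energy} is never less than $-W$. Therefore, for all
$y\in\real^N$,
\[
  E(\theta^*(\sigma^*)+y)-\sum_i\mu_i\sin^2y_i\;\geq\;\Hc(\sigma^*),
\]
with equality at $y=0$. The left side is thus minimized at $y=0$, so its
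Hessian there is positive semidefinite. That is,
$H(\sigma^*,\mu)\succeq2\diag(\mu)\succ0$.

For (ii), take $\tau$ to be a global minimizer in~\eqref{eq:curvature}. If
$m<\Hc(\sigma)-\Hc_{\min}$, the right side is negative, so $\sigma$ is
unstable. If every $\mu_i<\Delta/N$, then $m<\Delta$, and this applies to all
suboptimal $\sigma$.
\end{proof}

For comparison, the proof in~\cite{AMPM} (a)~computes the Hessian and expresses
it through a signed Laplacian, (b)~characterizes the global minimizers by their
edge signs, (c)~uses the semidefiniteness of unsigned Laplacians, (d)~checks
structural balance case by case, (e)~applies the indefiniteness result
of~\cite{ZB}, and (f)~restores $\mu$ by perturbing the least eigenvalue. The
route through~\cite{BMZ} replaces (d) and (e) by an identity for the Hessian on
binary vectors. It keeps (a) and (f), and leaves part~(i) to be proved
separately. The proof above uses none of these six steps.

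As in~\cite{AMPM}, the statement is local and concerns spin configurations
only. It makes no claim about other equilibria of~\eqref{eq:oim}.

\section{Ensembles of Networks}

Part~(ii) of Theorem~\ref{thm:main} came from minimizing~\eqref{eq:curvature}
over $\tau$. Averaging over $\tau$ instead gives~\cite[Theorem~2]{AMPM}, which
is stated there for antiferromagnetic Erd\H{o}s--R\'enyi graphs with unbiased
spins. Its original proof is already a short trace computation, and we include
the result only to show that one identity accounts for both.

\begin{corollary}\longthmtitle{Mean eigenvalue at a given energy}
Let $(J,\sigma)$ be drawn from any finite ensemble, and let each $\mu_i$ be
uniform on $[a,b]$ and independent of $(J,\sigma)$. Let $\lambda$ be chosen
uniformly among the $N$ eigenvalues of $H(\sigma,\mu)$. For every energy level
$h$ of positive probability,
\[
  \mathbb{E}[\lambda\mid\Hc(\sigma)=h]=a+b-\frac{2h}{N}.
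\]
\end{corollary}

\begin{proof}
Fix $J$, $\sigma$, and $\mu$, and average~\eqref{eq:curvature} over all
$\tau\in\{-1,1\}^N$. For $i\neq j$, both $\tau_i\tau_j$ and $x_ix_j$ average to
zero, so $\operatorname{tr}H(\sigma,\mu)=2(m-\Hc(\sigma))$. Divide by $N$ and
take conditional expectations, using
$\mathbb{E}[m\mid\Hc(\sigma)=h]=N(a+b)/2$.
\end{proof}

\section{Design of the Regularization Parameters}

We now turn to the quantitative content of the proof. The vector
in~\eqref{eq:curvature} satisfies $x^\top x=N$, so in every network
\begin{equation}
  \label{eq:eig}
  \lambda_{\min}(H(\sigma,\mu))\leq\frac2N\big(m-\Hc(\sigma)+\Hc_{\min}\big).
\end{equation}
At $\mu=0$, this refines the upper bound $\min\{0,-2\Hc(\sigma)/N\}$ contained
in~\cite[Theorem~1]{CL}, because $\Hc$ has mean zero and hence
$\Hc_{\min}\leq0$.

By Theorem~\ref{thm:main}, a stable configuration has energy at most
$\Hc_{\min}+m$. For integer weights, differences of energies are even integers,
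so $m<2$ ensures that every stable configuration is optimal. In a frustrated
network there may be no stable configuration at such small values of $m$;
see~\cite[Example~1]{AMPM}. Without frustration, the next result shows that any
total above $\Hc(\sigma)-\Hc_{\min}$ stabilizes $\sigma$ when it is suitably
distributed among the nodes. The condition on $m$ in Theorem~\ref{thm:main} is
therefore sharp.

\begin{proposition}\longthmtitle{Sharpness of the threshold}
\label{prop:sharp}
Let $\sigma$ be a configuration of a frustration-free network, and set
$w_{ij}=\frac12(|J_{ij}|-J_{ij}\sigma_i\sigma_j)$ and $d_i=\sum_jw_{ij}$. Then
$\sum_id_i=\Hc(\sigma)-\Hc_{\min}$, and $\sigma$ is asymptotically stable if
$\mu_i>d_i$ for every $i$.
\end{proposition}

\begin{proof}
With $W$ as in the proof of Theorem~\ref{thm:main}, we have $\Hc_{\min}=-W$ and
$\sum_id_i=W+\Hc(\sigma)$, which gives the first claim. Next, for
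$y\in\real^N$, differentiate $E(\theta^*(\sigma)+ty)$ twice at $t=0$. Since
$w_{ij}\geq0$, $J_{ij}\sigma_i\sigma_j\geq-w_{ij}$, and
$(y_i-y_j)^2\leq2y_i^2+2y_j^2$, we obtain
\[
\begin{aligned}
  y^\top H(\sigma,\mu)y
  &=\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j(y_i-y_j)^2+2\sum_i\mu_iy_i^2\\
  &\geq2\sum_i(\mu_i-d_i)y_i^2 ,
\end{aligned}
\]
which is positive for $y\neq0$.
\end{proof}

The constant $\mu^*=\Delta/N$ cannot be increased in general either.

\begin{example}
Let $N=2n$. Take two complete graphs on $n$ nodes with all weights equal to
$n$, and join them by a perfect matching with unit weights. This network is
frustration-free, and $\Hc(\sigma)-\Hc_{\min}$ is twice the weight of the edges
between opposite spins. A nonconstant configuration either cuts an edge of
weight $n$ or cuts exactly the matching, so $\Delta=2n$ and $\Delta/N=1$. A
configuration that cuts exactly the matching is suboptimal and has $d_i=1$ at
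every node. By Proposition~\ref{prop:sharp}, it is asymptotically stable once
every $\mu_i>1$.
\hfill$\triangle$
\end{example}

The case $n=1$ also shows that the constant written in the proof
in~\cite{AMPM}, namely the minimum of $-\lambda_{\min}(H(\sigma,0))$ over
suboptimal $\sigma$, should be halved. It equals $2$ in this case, whereas the
largest valid $\mu^*$ is $1$. The statement of that theorem is unaffected.

\section{Conclusion}

We have proved the stability theorem for frustration-free OIMs from one
inequality and one identity for the energy function. The inequality shows that
the energy grows quadratically around each global minimizer. The identity shows
that a configuration is unstable whenever another one improves on it by more
than the total regularization. Absence of frustration is used only in the
inequality. For frustrated networks, the remaining design question is how to
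distribute a small total regularization so that some configuration is stable,
since any such configuration is then close to optimal.

\begin{thebibliography}{99}

\bibitem{Lucas}
A.~Lucas, ``Ising formulations of many NP problems,'' \emph{Frontiers in
Physics}, vol.~2, art.~5, 2014.

\bibitem{WR}
T.~Wang and J.~Roychowdhury, ``OIM: Oscillator-based Ising machines for solving
combinatorial optimisation problems,'' in \emph{Unconventional Computation and
Natural Computation}, pp.~232--256, Springer, 2019.

\bibitem{AMPM}
A.~Allibhoy, A.~N. Montanari, F.~Pasqualetti, and A.~E. Motter, ``Global
optimization through heterogeneous oscillator Ising machines,''
arXiv:2505.17027, 2025.

\bibitem{CBSL}
Y.~Cheng, M.~K. Bashar, N.~Shukla, and Z.~Lin, ``A control theoretic analysis
of oscillator Ising machines,'' \emph{Chaos}, vol.~34, 2024.

\bibitem{ZB}
D.~Zelazo and M.~B\"urger, ``On the robustness of uncertain consensus
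networks,'' arXiv:1408.4471, 2014.

\bibitem{MBKM}
A.~N. Montanari, F.~Bullo, D.~Krotov, and A.~E. Motter, ``Energy-based
dynamical models for neurocomputation, learning, and optimization,''
arXiv:2604.05042, 2026.

\bibitem{AP}
A.~Allibhoy and F.~Pasqualetti, ``Computing with coupled oscillator networks:
Optimization, memory, and modern AI primitives,'' arXiv:2610.39703, 2026.

\bibitem{CL}
Y.~Cheng and Z.~Lin, ``Training oscillator Ising machines to assign the dynamic
stability of their equilibrium points,'' arXiv:2507.14386, 2025.

\bibitem{BMZ}
S.~Burer, R.~D.~C. Monteiro, and Y.~Zhang, ``Rank-two relaxation heuristics for
MAX-CUT and other binary quadratic programs,'' \emph{SIAM Journal on
Optimization}, vol.~12, no.~2, pp.~503--521, 2002.

\bibitem{ESM}
M.~Erementchouk, A.~Shukla, and P.~Mazumder, ``On computational capabilities of
Ising machines based on nonlinear oscillators,'' arXiv:2105.07591, 2021.

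\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
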